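\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Ent}{\mathcal{E}}

\begin{document}
\begin{frontmatter}
\title{An Entropy Law for Risk-Averse Generators in Repeated Stochastic Electricity Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study $T$ stochastic electricity auctions, not linked by storage or ramping, in which price-taking generators apply coherent risk measures to their cumulative profit. Suppose that expected dispatch cost grows at least quadratically away from its minimizers. Then, on any network and with any contracts, the total excess cost of every equilibrium is at most a constant times the entropy of the risk sets. For mean-CVaR with positive weight on the mean, this bound does not grow with $T$. For smooth markets with i.i.d.\ scenarios, marginal generators, spectral risk measures and no risk trading, we show that the total excess cost stays bounded if and only if the logarithm of every risk spectrum is integrable. In that case all equilibria converge to one explicit limit. In the same case, requiring solvency on every sample path raises the cost to order $\log T$, and competition attains the best possible constant when the cost Hessian is diagonal.
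\end{abstract}
\end{frontmatter}

\section{Introduction}
Slow thermal plants must prepare to generate before wind and solar output is known. Stochastic dispatch \cite{PZP,ZPBB} chooses their pre-commitment setpoints to minimize expected cost, and pays for energy at real-time nodal prices. A generator then recovers its costs on average, but it can lose money in any one auction \cite{CPZ}. Ruling out such losses auction by auction sacrifices efficiency \cite{KPH}.

Risk-averse generators may therefore reject the efficient setpoints. Cory-Wright and Zakeri \cite{CZ} study this through a newsvendor model. They argue that generators pre-commit less than the risk-neutral amount when risk cannot be traded, and more when Arrow-Debreu securities are available. Their comparison holds the real-time dispatch fixed, and they point out that it need not carry over to equilibrium. Numerical evidence for reduced pre-commitment appears in \cite{KP}.

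Equilibrium is well understood when risk markets are complete, because it then solves a planning problem \cite{RS,PFW}. With incomplete markets there can be several equilibria, even in very small examples \cite{AMS,GLP}. Recent work accordingly studies the effect of adding instruments \cite{KPRZ} and the design of state-contingent contracts \cite{Hubner}.

A generator takes part in thousands of auctions in each accounting period, and its owners care about the sum of the profits. We therefore ask: \textit{How much does risk aversion cost the system over the whole period, and how do generators pre-commit in equilibrium?}

\subsection{Contributions and Structure}
We repeat the auction of \cite{CZ} $T$ times. Each generator chooses a policy at the outset and applies its risk measure once, to total profit. The auctions are not physically linked. Let $L_T$ be the expected cost of all $T$ auctions in excess of the minimum. Our results are as follows.
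\begin{enumerate}
\item[(a)] Under a quadratic growth condition on expected cost, every equilibrium has $L_T$ at most a constant times the entropy of the generators' risk sets (Theorem~\ref{thm:bound}). The network, the traded contracts and the dependence between scenarios are arbitrary.
\item[(b)] Consider a smooth i.i.d.\ market with marginal generators, risk spectra $\varphi_i$ and no risk trading. Then $L_T$ is bounded if and only if all the numbers $\Ent_i=-\int_0^1\log\varphi_i$ are finite. If they are, all equilibria have the same explicit limit (Theorem~\ref{thm:limit}). With one generator,
\[
L_T\longrightarrow\frac{\sigma^2}{H}\int_0^1\log\frac{1}{\varphi(u)}\,du ,
\]
where $\sigma^2$ is the variance of its margin and $H$ is the curvature of expected cost. For one generator using pure CVaR, $L_T$ instead grows linearly (Proposition~\ref{prop:cvar}).
\item[(c)] In a smooth i.i.d.\ market with complete risk trading, and a system spectrum bounded above and away from zero, the same integral gives the limit (Theorem~\ref{thm:complete}). For one marginal generator whose margin is positively correlated with system cost, (b) and (c) confirm both directions proposed in \cite{CZ} for the limiting equilibrium.
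\item[(d)] In the setting of (b), with finite $\Ent_i$, let each generator's cumulative loss be capped on every sample path. Then $L_T$ has order $\log T$. When the cost Hessian is diagonal, the constant does not depend on the spectra, and no policy that respects the caps at nodal prices has a smaller one (Theorem~\ref{thm:credit}).
\end{enumerate}

Levine and Zame \cite{LZ} showed that market incompleteness matters little to patient agents who can smooth transitory shocks. Result (a) has a different source, and it allows permanent shocks. Its proof borrows the relative entropy argument for the merging of opinions \cite{BD}, in the form used by Gossner \cite{Gossner}. We also use proportional betting \cite{Kelly} and the entropy bound for pricing kernels \cite{AJ}. The limit in (b) is built from the drift of F\"ollmer \cite{Follmer,Lehec}. These tools are known. To our knowledge, the efficiency bounds, the integrability threshold and the equilibrium limits are new.

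The paper is organized as follows:
\begin{itemize}
\item Section~\ref{sec:back} describes the repeated auction and relates excess cost to risk premia.
\item Section~\ref{sec:risk} defines equilibrium and presents (a)--(d). The longer proofs are in the appendix.
\end{itemize}

\section{Background}\label{sec:back}
\subsection*{Notation}
Auction $t\in\{1,\dots,T\}$ has a random scenario $\omega_t$. We let $\F_t=\sigma(\omega_1,\dots,\omega_t)$, which is trivial for $t\le0$. There are $n$ generators that pre-commit. Generator $i$ has a deterministic capacity $G_i$, marginal cost $c_i$, and marginal costs $r_{u,i},r_{v,i}\ge0$ of upward and downward deviation. We set $r_i=r_{u,i}+r_{v,i}>0$ and $\mathcal X=\prod_i[0,G_i]$. The Euclidean norm is $|\cdot|$. We write $N$ for a standard normal variable and $\Phi$ for its distribution function.

\subsection{The Repeated Stochastic Dispatch Mechanism}
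Let $\Gamma(X,\omega)$ be the least cost of operating the rest of the system when the $n$ generators produce $X$. This accounts for the network, renewable and flexible plants, price-responsive demand, and load shedding at a price cap. We assume that $\Gamma$ is measurable, that it is convex and uniformly Lipschitz in $X\in\mathbb R^n$, and that $\Gamma(0,\cdot)$ is bounded. Given setpoints $x\in\mathcal X$, the real-time problem is
\[
K(x,\omega)=\min_{X\in\mathcal X}\ \Gamma(X,\omega)+\sum_i\bigl(c_iX_i+r_{u,i}(X_i-x_i)_++r_{v,i}(x_i-X_i)_+\bigr).
\]
The function $K$ is bounded, and it is convex and $|r|$-Lipschitz in $x$.

Nodal prices $\lambda\in\mathbb R^n$ \emph{clear} the auction if $-\lambda\in\partial\Gamma(X,\omega)$ for some $X$ at which every generator maximizes its real-time profit. They are the optimal dual solutions of the real-time problem. Comparing $X_i=0$, $x_i$ and $G_i$ shows that the maximal profit is
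\begin{equation}\label{eq:profit}
\pi_i=x_im_i+G_i(\lambda_i-c_i-r_{u,i})_+,\qquad m_i=\min\{r_{u,i},\max\{\lambda_i-c_i,-r_{v,i}\}\}.
\end{equation}
We call $m_i$ the \emph{margin}. The second term of $\pi_i$ is a scarcity rent, which does not depend on $x_i$.

A \emph{policy} chooses $\F_{t-\ell}$-measurable setpoints $x_t\in\mathcal X$, where $\ell\ge1$ is the lead time. Clearing prices $\lambda_t$ are $\F_t$-measurable. Stochastic dispatch minimizes $C_t(x)=\E[K(x,\omega_t)\mid\F_{t-\ell}]$. The \emph{total excess cost} of a policy is therefore
\[
L_T=\sum_{t=1}^T\E\Delta_t,\qquad \Delta_t=C_t(x_t)-\min_{\mathcal X}C_t .
\]
Let $x_t^\star$ be the minimizer of $C_t$ nearest to $x_t$, and let $d_t=x_t-x_t^\star$.

\subsection{On Pre-Commitment and Risk Premia}
The \emph{risk premium} is $\mu_t=\E[m_t\mid\F_{t-\ell}]$. Define $e_{i,t}$ to be $\max\{\mu_{i,t},0\}$ if $x_{i,t}=0$, $\min\{\mu_{i,t},0\}$ if $x_{i,t}=G_i$, and $\mu_{i,t}$ otherwise.

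\begin{lemma}\label{lem:sub}
For any policy and clearing prices, $-m_t$ is a subgradient of $K(\cdot,\omega_t)$ on $\mathcal X$ at $x_t$. Consequently $\Delta_t\le-e_t^\top d_t$.
\end{lemma}
\begin{proof}
Let $X$ accompany the prices $\lambda$ at $x$. For any $x',X'\in\mathcal X$ we have $\Gamma(X')\ge\Gamma(X)-\lambda^\top(X'-X)$, and generator $i$'s cost is at least $\lambda_iX_i'-\pi_i(x_i')$. Hence $K(x')\ge\Gamma(X)+\lambda^\top X-\sum_i\pi_i(x_i')$, with equality at $x'=x$. The first claim follows from \eqref{eq:profit}. Taking conditional expectations gives $\Delta_t\le-\mu_t^\top d_t\le-e_t^\top d_t$.
\end{proof}

Each result below specifies which of the next three assumptions it needs.

\begin{assumption}[Quadratic growth]\label{as:growth}
There is $a>0$, independent of $t$ and $T$, such that $C_t(x)-\min C_t\ge\frac a2\operatorname{dist}(x,\arg\min C_t)^2$ on $\mathcal X$.
\end{assumption}

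By Hoffman's error bound, this holds whenever the real-time problem is a linear program and the scenarios form a time-homogeneous finite Markov chain. Together with Lemma~\ref{lem:sub}, it gives
\begin{equation}\label{eq:growth}
|d_t|\le\frac2a|e_t|,\qquad \frac a2|d_t|^2\le\Delta_t\le\frac2a|e_t|^2 .
\end{equation}

\begin{assumption}[Smooth i.i.d.\ market]\label{as:smooth}
We have $\ell=1$, and the $\omega_t$ are i.i.d.\ with a law that does not depend on $T$. The function $C=\E K(\cdot,\omega_1)$ has a minimizer $x^\star$ in the interior of $\mathcal X$. It is twice continuously differentiable near $x^\star$, and $H=\nabla^2C(x^\star)$ is positive definite. The components of $m_t^\star=-\nabla K(x^\star,\omega_t)$ have variances $\sigma_i^2>0$.
\end{assumption}

Since $K$ is convex and $C$ is differentiable at $x^\star$, the gradient $m_t^\star$ exists almost surely and has mean zero. Assumption~\ref{as:smooth} implies Assumption~\ref{as:growth}, and it gives $|\mu_t|\le M|d_t|$ for a constant $M$. Subgradients converge at a point of differentiability. Hence, uniformly as $d_t\to0$,
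\begin{equation}\label{eq:local}
\mu_t=-Hd_t+o(|d_t|),\quad \Delta_t=\tfrac{1+o(1)}2\,\mu_t^\top H^{-1}\mu_t,\quad \E\bigl[|m_t-m_t^\star|^2\mid\F_{t-1}\bigr]=o(1).
\end{equation}

\begin{assumption}[Marginal generators]\label{as:marg}
Clearing prices always satisfy $\lambda_i\le c_i+r_{u,i}$ for $i=1,\dots,n$, so that $\pi_i=x_im_i$.
\end{assumption}

This holds for a generator that is never dispatched at capacity. It also holds for one so inflexible that $c_i+r_{u,i}$ exceeds the price cap. Plants included in $\Gamma$ may earn any rents.

\section{Risk-Averse Repeated Auctions}\label{sec:risk}
Generator $i$ values a random profit $\Pi$ at
\[
\R_i(\Pi)=\min_{Z\in\D_i}\E[Z\Pi],
\]
where the risk set $\D_i$ is a convex, weakly compact set of probability densities in $L^1(\F_T)$. Thus $-\R_i$ is a coherent risk measure. An \emph{entropy bound} is a number $\Ent_i\in[0,\infty]$ such that
\[
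\E[-\log Z]\le\Ent_i\quad\text{for all }Z\in\D_i .
\]
If $\R_i$ puts weight $\zeta>0$ on the mean and the rest on any such functional, we may take $\Ent_i=\log(1/\zeta)$. For a risk-neutral generator with beliefs $\QQ\ll\PP$, we may take the relative entropy of $\PP$ with respect to $\QQ$.

A \emph{spectrum} is a nonincreasing function $\varphi\ge0$ on $(0,1)$ with integral one. Write $\Psi(u)=\int_0^u\varphi$. The associated spectral functional \cite{Acerbi} is $\R(\Pi)=\int_0^1\varphi(u)F_\Pi^{-1}(u)\,du$. Its risk set consists of the densities with
\begin{equation}\label{eq:core}
\E[Z1_A]\le\Psi(\PP(A))\quad\text{for all events }A.
\end{equation}
An equivalent condition is that $\E(Z-z)_+\le\int_0^1(\varphi-z)_+$ for all $z$, which says that $Z$ lies below $\varphi$ in the convex order. For a spectrum we therefore always use the entropy bound
\[
\Ent=-\int_0^1\log\varphi(u)\,du .
\]
Mean-CVaR, with weight $\kappa$ on the mean of the worst fraction $\beta\in(0,1)$ of outcomes, has
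\begin{equation}\label{eq:mcvar}
\Ent=-\beta\log(1-\kappa+\kappa/\beta)-(1-\beta)\log(1-\kappa).
\end{equation}

\begin{definition}
An \emph{equilibrium} is a policy together with clearing prices, such that each generator's setpoints maximize $\R_i(\Pi_i+V_i)$ at those prices. Here $\Pi_i=\sum_t\pi_{i,t}$, and the bounded random variable $V_i$ is the net payoff of the generator's contracts. \emph{Without risk trading} means that all $V_i=0$. \emph{With credit lines} $W_i>0$ means that all $V_i=0$ and that generator $i$ optimizes subject to
\begin{equation}\label{eq:solvent}
W_i+\sum_{j\le t}\pi_{i,j}\ge0\quad\text{almost surely, for every }t.
\end{equation}
\end{definition}

Fixing the portfolios in an equilibrium with freely traded contracts gives an equilibrium in this sense. Credit lines are absent unless we mention them.

\begin{proposition}\label{prop:exist}
If there are finitely many scenarios, an equilibrium without risk trading exists, with or without credit lines.
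\end{proposition}
\begin{proof}
At each node of the scenario tree, the clearing prices form a nonempty, convex, uniformly bounded set with closed graph in $x$. Each generator maximizes a jointly continuous function, concave in its policy, over a compact convex set. That set varies continuously with prices, because the zero policy satisfies \eqref{eq:solvent} strictly. The theorems of Berge and Kakutani now apply.
\end{proof}

The remaining results apply to every equilibrium, whether or not the scenario set is finite.

\begin{lemma}\label{lem:support}
In an equilibrium, with or without credit lines, some $Z_i\in\D_i$ attains $\R_i(\Pi_i+V_i)$ and makes generator $i$'s policy a maximizer of $\E[Z_i\Pi_i]$. Let $\QQ_i=Z_i\PP$ and $\nu_{i,t}=\E_{\QQ_i}[m_{i,t}\mid\F_{t-\ell}]$. Without credit lines, $\QQ_i$-almost surely,
\begin{equation}\label{eq:foc}
\nu_{i,t}\ge0\ \text{ if }x_{i,t}>0,\qquad \nu_{i,t}\le0\ \text{ if }x_{i,t}<G_i,\qquad |e_{i,t}|\le|\mu_{i,t}-\nu_{i,t}|.
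\end{equation}
\end{lemma}
\begin{proof}
The function $\E[Z(\Pi_i+V_i)]$ is affine and continuous in $Z$ and in the policy. Both range over convex sets, and $\D_i$ is weakly compact. By Sion's minimax theorem, the optimal policy is part of a saddle point, which gives $Z_i$. The policy thus maximizes $\sum_t\E_{\QQ_i}[x_{i,t}\nu_{i,t}]$. This gives the two sign conditions, and they imply the last inequality.
\end{proof}

\subsection{The Entropy Bound}
\begin{theorem}\label{thm:bound}
For any scenario process and any contracts, every equilibrium satisfies
\[
L_T\le\sum_iG_ir_i\sqrt{\ell\,T\Ent_i/2}.
\]
Under Assumption~\ref{as:growth}, it also satisfies
\[
L_T\le\frac{\ell}{a}\sum_ir_i^2\,\Ent_i .
\]
\end{theorem}
\begin{proof}
We may assume that all $\Ent_i$ are finite, so that $Z_i>0$. Fix $i$, and put $Z_{i,t}=\E[Z_i\mid\F_t]$ and $\alpha_t=\E[-\log Z_{i,t}]$. By Jensen's inequality, $0\le\alpha_t\le\Ent_i$. Conditionally on $\F_{t-\ell}$, the density of $\QQ_i$ on $\F_t$ is $Z_{i,t}/Z_{i,t-\ell}$. The margin lies in an interval of length $r_i$. So \eqref{eq:foc} and Pinsker's inequality give
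\[
\E e_{i,t}^2\le\E(\mu_{i,t}-\nu_{i,t})^2\le\tfrac12r_i^2(\alpha_t-\alpha_{t-\ell}).
\]
The right side telescopes, and so $\sum_t\E e_{i,t}^2\le\ell r_i^2\Ent_i/2$. The first bound follows from Lemma~\ref{lem:sub} and the Cauchy-Schwarz inequality. The second follows from \eqref{eq:growth}.
\end{proof}

The proof does not require risk to average out. A dry year can make profit uncertain on the scale of $T$. What matters is that one risk-adjusted measure cannot disagree with many successive short-range forecasts. When $\ell=T$, as for an investment decision, both bounds become linear in $T$.

\begin{corollary}\label{cor:path}
Under Assumption~\ref{as:growth} with $\ell=1$,
\[
\E\Bigl|\sum_t\bigl(K(x_t,\omega_t)-K(x^\star_t,\omega_t)\bigr)\Bigr|\le L_T+|r|\sqrt{2L_T/a}.
\]
In equilibrium, this is bounded in $T$ whenever the $\Ent_i$ are.
\end{corollary}
\begin{proof}
The sum equals $\sum_t\Delta_t$ plus a martingale whose variance is at most $|r|^2\sum_t\E|d_t|^2$. Apply \eqref{eq:growth} and Theorem~\ref{thm:bound}.
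\end{proof}

If the minimizers $x_t^\star$ are also unique, then any two equilibria, with any contracts, have total system costs within $O(1)$ of each other in $L^1$. Their risk-adjusted system costs also differ by $O(1)$, for any risk measure with uniformly bounded densities. Contracts may still be valuable for reallocating risk.

\subsection{Repeated Auctions Without Risk Trading}
For a spectrum $\varphi_i$ that is positive on $(0,1)$, and for $0<s<1$, define
\begin{equation}\label{eq:drift}
g_i(y)=\frac1{\varphi_i(\Psi_i^{-1}(\Phi(y)))},\qquad b_i(s,y)=\partial_y\log\E\,g_i\bigl(y+\sqrt{1-s}\,N\bigr).
\end{equation}
The function $g_i$ is nondecreasing, so $b_i\ge0$. Let $B$ be an $n$-dimensional Brownian motion whose covariance matrix is the correlation matrix of $m_1^\star$. Consider the equations
\begin{equation}\label{eq:sde}
Y_i(s)=B_i(s)+\int_0^su_i(s')\,ds',\qquad u_i(s)=b_i(s,Y_i(s)),\qquad \int_0^1u_i^2<\infty .
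\end{equation}
Put $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_n)$. Our main result is the following.

\begin{theorem}\label{thm:limit}
Let Assumptions~\ref{as:smooth} and~\ref{as:marg} hold, and fix spectra $\varphi_1,\dots,\varphi_n$. Take any sequence of equilibria without risk trading, with $T\to\infty$.
\begin{enumerate}
\item[(i)] If some $\Ent_i=\infty$, then $L_T\to\infty$.
\item[(ii)] If all $\Ent_i<\infty$, then \eqref{eq:sde} has a unique adapted solution, and $\frac12\E\int_0^1u_i^2=\Ent_i$. Moreover,
\begin{gather*}
\sqrt T\,(x_{\lceil sT\rceil}-x^\star)\ \longrightarrow\ -H^{-1}\Sigma u(s)\quad\text{in law in }L^2([0,1];\mathbb R^n),\\
L_T\ \longrightarrow\ \frac12\,\E\int_0^1u^\top\Sigma H^{-1}\Sigma u\,ds,\qquad
\PP\bigl(\Pi_i\le y\,x_i^\star\sigma_i\sqrt T\bigr)\ \longrightarrow\ \Psi_i^{-1}(\Phi(y)).
\end{gather*}
In particular, $L_T\to\sum_i\sigma_i^2\Ent_i/H_{ii}$ when $H$ is diagonal.
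\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:limit}.
\end{proof}

The process $Y_i$ is generator $i$'s normalized profit to date. In the limit, each generator requires a nonnegative premium that depends only on its own profit and the time remaining. The matrix $H^{-1}$ converts these premia into setpoints. There may be many equilibria for a given $T$, but they all have this limit. If $H$ is diagonal, every generator pre-commits at most $x_i^\star$ in the limit.

\begin{example}\label{ex:news}
One generator with ample capacity serves a positive net demand, which is uniform on an interval of length $D$. Assume that $r_u>0$, $0<r_v<c$, and that $c+r_u$ is below the price cap. The margin is $r_u$ when demand exceeds $x$, and $-r_v$ when it falls short. So $\sigma^2=r_ur_v$ and $H=r/D$. An equilibrium exists for every $T$ (Appendix~\ref{app:ex}).

At $x^\star$, the expected deviation cost of one auction is $Dr_ur_v/(2r)$. The limit of $L_T$ is $2\Ent$ times this amount. For mean-CVaR with $\kappa=0.5$ and $\beta=0.05$, \eqref{eq:mcvar} gives $\Ent\approx0.54$. Over a long horizon, risk aversion thus costs about as much in total as the deviations in a single auction.
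\end{example}

Dropping the mean from the risk measure changes the outcome entirely.

\begin{proposition}\label{prop:cvar}
Let $n=1$, and let Assumptions~\ref{as:smooth} and~\ref{as:marg} hold. Suppose that $\varphi$ is bounded and vanishes on $(\beta,1)$ for some $\beta<1$, as for pure CVaR. Then there is $\gamma>0$ such that, for all large $T$, every equilibrium without risk trading has $L_T\ge\gamma T$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:cvar}.
\end{proof}

\subsection{Repeated Auctions With Risk Trading}
With a complete set of Arrow-Debreu securities, the system risk set is the intersection of the participants' risk sets. By \eqref{eq:core}, an intersection of finitely many spectral risk sets is spectral. Call its spectrum $\varphi$. The security prices define a density $Z$ that maximizes $\E[Z\sum_tK(x_t,\omega_t)]$ over the system risk set, and each generator's policy maximizes $\E[Z\Pi_i]$ at the clearing prices \cite{RS,PFW,GLP}. We take these two properties as the definition of a \emph{complete-market equilibrium}.

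Let $\sigma_0^2$ be the variance of $K(x^\star,\omega_1)$. Define
\[
\xi_t=\frac{K(x^\star,\omega_t)-C(x^\star)}{\sigma_0},\qquad v=\E[m_1^\star\xi_1],\qquad h(s,y)=\E\,\varphi\bigl(\Phi(-y-\sqrt{1-s}\,N)\bigr).
\]

\begin{theorem}\label{thm:complete}
Let Assumption~\ref{as:smooth} hold with $\sigma_0>0$. Fix a system spectrum $\varphi$ that is bounded above and away from zero, with entropy $\Ent$. Along any sequence of complete-market equilibria with $T\to\infty$,
\[
\sqrt T\,(x_{\lceil sT\rceil}-x^\star)\longrightarrow H^{-1}v\,\partial_y\log h(s,S(s)),\qquad L_T\longrightarrow\Ent\,v^\top H^{-1}v .
\]
Here $S$ is a standard Brownian motion, and the first limit is in law in $L^2([0,1];\mathbb R^n)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:complete}.
\end{proof}

Note that $\partial_y\log h\ge0$. Consider one marginal generator with $v>0$, as in Example~\ref{ex:news}, and use the same spectrum in both markets. Completing the market then turns under-commitment into over-commitment. It multiplies the limit of $L_T$ by $v^2/\sigma^2$, the squared correlation between the margin and system cost.

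\subsection{Repeated Auctions With Credit Lines}
We now cap the amount by which a generator can ever be out of pocket. The caps $W_i$ are fixed, and they may be arbitrarily small.

\begin{theorem}\label{thm:credit}
Let $\ell=1$.
\begin{enumerate}
\item[(i)] Under Assumption~\ref{as:growth}, every equilibrium with credit lines satisfies
\[
L_T\le\frac8a\sum_ir_i^2\Bigl(\Ent_i+\log\bigl(1+r_iG_iT/W_i\bigr)\Bigr).
\]
\item[(ii)] Under Assumptions~\ref{as:smooth} and~\ref{as:marg}, any sequence of policies and clearing prices satisfying \eqref{eq:solvent} has $\liminf L_T/\log T\ge\max_i\sigma_i^2/(2H_{ii})$. If $H$ is diagonal, the maximum can be replaced by the sum.
\item[(iii)] Under Assumptions~\ref{as:smooth} and~\ref{as:marg}, with diagonal $H$ and fixed spectra of finite entropy, every sequence of equilibria with credit lines satisfies
\[
\frac{L_T}{\log T}\longrightarrow\sum_i\frac{\sigma_i^2}{2H_{ii}} .
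\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:credit}.
\end{proof}

Parts (ii) and (iii) form a welfare theorem with no risk market. Under their assumptions, a planner who pays nodal prices and keeps every generator solvent cannot improve on competition to leading order.

\section{Conclusion}
When generators measure the risk of cumulative profit, entropy controls the cost of their risk aversion. For marginal generators in a smooth i.i.d.\ market without risk trading, the integrals $-\int\log\varphi_i$ decide whether this cost stays bounded, and the limiting equilibrium is then explicit.

We have not found the limit without risk trading when pre-committing generators earn scarcity rents or use non-spectral risk measures, although Theorem~\ref{thm:bound} covers both. We have proved existence only for finite scenario sets and for Example~\ref{ex:news}. Storage and ramping constraints between auctions lie outside the model.

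\setcounter{section}{0}
\renewcommand{\thesection}{\Alph{section}}
\section{Omitted Proofs}
We drop the index $i$ when one generator is under discussion. Under Assumption~\ref{as:smooth}, auction $t$ is called \emph{near} if $|d_t|\le\delta$ and \emph{far} otherwise. We always take $\delta>0$ so small that near setpoints are interior. If $L_T$ is bounded, then \eqref{eq:growth} and \eqref{eq:local} give, for each $\delta$,
\begin{equation}\label{eq:few}
\sum_t\E\bigl(|d_t|^2+|\mu_t|^2\bigr)=O(1),\quad \E\,\#\{\text{far }t\}=O(1),\quad \frac1T\sum_t\E|m_t-m_t^\star|^2\to0 .
\end{equation}

\subsection{Two Lemmas}
\begin{lemma}\label{lem:spec}
Let $Z$ minimize $\E[Z\Pi]$ over a spectral risk set, with $\Pi$ bounded, and let $\QQ=Z\PP$. For every $y$, with $p=\PP(\Pi\le y)$, we have $\QQ(\Pi\le y)=\Psi(p)$. If $0<p<1$, then $Z\ge\varphi(p)$ on $\{\Pi\le y\}$ and $Z\le\varphi(p)$ on $\{\Pi>y\}$.
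\end{lemma}
\begin{proof}
We have $0=\E[Z\Pi]-\R(\Pi)=\int\bigl[\Psi(\PP(\Pi\le y))-\QQ(\Pi\le y)\bigr]dy$. The integrand is nonnegative and right-continuous, so it vanishes. For $A\subset\{\Pi>y\}$, apply \eqref{eq:core} to $A\cup\{\Pi\le y\}$. This gives $\QQ(A)\le\Psi(p+\PP(A))-\Psi(p)\le\varphi(p)\PP(A)$. Removing a subset from $\{\Pi\le y\}$ gives the other inequality.
\end{proof}

\begin{lemma}\label{lem:bet}
Consider an equilibrium with $\ell=1$ and a generator with $\Ent<\infty$. Put $\mathcal B=\Ent$ without credit lines, and $\mathcal B=\Ent+\log(1+\E[Z\sum_tx_tm_t]/W)$ with them. Then $\sum_t\E e_t^2\le4r^2\mathcal B$. Under Assumption~\ref{as:smooth}, for each $\eta\in(0,1)$ and all sufficiently small $\delta$, independently of $T$,
\begin{equation}\label{eq:budget}
(1-\eta)\,\E\sum_{\rm near}\frac{\mu_t^2}{2\sigma^2}+\E\sum_{\rm far}\frac{e_t^2}{4r^2}\le\mathcal B .
\end{equation}
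\end{lemma}
\begin{proof}
Let $\theta_t$ be $\F_{t-1}$-measurable with $|\theta_t|\le1/(2r)$. Require $\theta_t\ge0$ where $x_t=0$, and $\theta_t\le0$ where $x_t=G$. Put $\Theta_t=\prod_{j\le t}(1+\theta_jm_j)$. We claim that
\begin{equation}\label{eq:kelly}
\sum_t\E\log(1+\theta_tm_t)\le\mathcal B .
\end{equation}
By Jensen's inequality, the left side is at most $\Ent+\log\E[Z\Theta_T]$. Without credit lines, \eqref{eq:foc} gives $\theta_t\nu_t\le0$. Thus $\Theta$ is a $\QQ$-supermartingale and $\E[Z\Theta_T]\le1$.

With credit lines, first suppose that for some $\gamma>0$ we have $\theta_t\ge0$ where $x_t<\gamma$, and $\theta_t\le0$ where $x_t>G-\gamma$. Let $y_t=W\Theta_{t-1}\theta_t$, which is bounded. For small $\varepsilon>0$, the policy $(1-\varepsilon)x+\varepsilon y$ takes values in $[0,G]$. It satisfies \eqref{eq:solvent}, because $W+\sum_{j\le t}y_jm_j=W\Theta_t>0$ and rents are nonnegative. Lemma~\ref{lem:support} then gives
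\[
W(\E[Z\Theta_T]-1)\le\E\Bigl[Z\sum_tx_tm_t\Bigr],
\]
which proves \eqref{eq:kelly}. For general $\theta$, set it to zero where the extra condition fails and let $\gamma\to0$.

Now take $\theta_t=e_t/(2r^2)$. We have $e_t\mu_t=e_t^2$, and $\log(1+z)\ge z-z^2$ for $|z|\le\frac12$. So the conditional mean of $\log(1+\theta_tm_t)$ is at least $e_t^2/(4r^2)$. This proves the first assertion. For the second, use $\theta_t=\mu_t/\sigma^2$ in near auctions instead. By \eqref{eq:local}, the conditional mean there is $(1+o(1))\mu_t^2/(2\sigma^2)$ as $\delta\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:limit}}\label{app:limit}
We work along a sequence on which $L_T$ is bounded, so that \eqref{eq:few} holds. In case (ii), this is the whole sequence by Theorem~\ref{thm:bound}. Steps 1 and 2 show that boundedness forces every $\Ent_i$ to be finite, which proves (i).

For each generator, let $Y^T$ and $B^T$ be the linear interpolations of
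\[
Y^T(t/T)=\sum_{j\le t}\frac{m_j}{\sigma\sqrt T},\qquad B^T(t/T)=\sum_{j\le t}\frac{m_j-\mu_j}{\sigma\sqrt T}.
\]
Then $Y^T-B^T$ has derivative $u^T(s)=\sqrt T\mu_{\lceil sT\rceil}/\sigma$. By \eqref{eq:few}, both $\E\int_0^1(u^T)^2$ and $\E Y^T(1)^2$ are bounded. Put $\hat\Pi=\Pi/(x^\star\sigma\sqrt T)$. By Assumption~\ref{as:marg}, $\Pi=x^\star\sum_tm_t+\sum_td_tm_t$. Also,
\[
\E\Bigl|\sum_td_tm_t\Bigr|\le\sum_t\E|d_t\mu_t|+r\Bigl(\sum_t\E d_t^2\Bigr)^{1/2}=O(1).
\]
Thus $\hat\Pi-Y^T(1)\to0$ in $L^1(\PP)$.

\medskip\noindent\textit{Step 1: the law of total profit.}
By \eqref{eq:core}, convergence in $\PP$-probability implies convergence in $\QQ$-probability. By \eqref{eq:foc}, $\nu_t=0$ in near auctions. Hence \eqref{eq:few} and the law of large numbers give, in $\QQ$-probability,
\[
\frac1{\sqrt T}\sum_t\nu_t\to0,\qquad \frac1T\sum_t(m_t-\nu_t)^2\to\sigma^2 .
\]
The $m_t-\nu_t$ are uniformly bounded $\QQ$-martingale differences. By the martingale central limit theorem \cite{McLeish}, $Y^T(1)$ is asymptotically standard normal under $\QQ$, and so is $\hat\Pi$. Lemma~\ref{lem:spec} now gives
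\[
\Psi\bigl(\PP(\hat\Pi\le y)\bigr)\to\Phi(y)\quad\text{for all }y.
\]
If $\Psi(p)=1$ for some $p<1$, then $\limsup\PP(\hat\Pi\le y)\le p$ for all $y$. This contradicts the tightness of $\hat\Pi$ under $\PP$. So $\varphi>0$ on $(0,1)$, and $\Psi$ is invertible. Under $\PP$, both $\hat\Pi$ and $Y^T(1)$ therefore converge to the distribution $\Psi^{-1}\circ\Phi$. This distribution is $g\,d\Phi$, with $g$ as in \eqref{eq:drift}. The substitution $p=\Psi^{-1}(\Phi(y))$ gives $\int g\log g\,d\Phi=\Ent$.

\medskip\noindent\textit{Step 2: a lower bound on the premia.}
Truncate $g$ to $[1/k,k]$, mollify sufficiently finely, and normalize. This gives smooth functions $g_k$, bounded above and away from zero and with bounded derivatives, such that
\[
\int g_k\,d\Phi=1,\qquad g_k\to g\text{ in }L^1(\Phi),\qquad J_k:=\int g\log g_k\,d\Phi\to\Ent\in[0,\infty].
\]
Let $f(s,y)=\log\E g_k(y+\sqrt{1-s}\,N)$ and $b^k=f_y$. Then $f$ has bounded derivatives, $f(0,0)=0$, and $f_s+\frac12f_{yy}=-\frac12(b^k)^2$. The increment of $f(s,Y^T(s))$ in auction $t$ is
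\[
\frac{f_s}{T}+\frac{b^k\,m_t}{\sigma\sqrt T}+\frac{f_{yy}\,m_t^2}{2\sigma^2T}+O(T^{-3/2}),
\]
with the derivatives evaluated at the start of the auction. Sum over $t$ and take expectations under $\PP$. By \eqref{eq:few}, we may replace $m_t^2$ by $\sigma^2$ with total error $o(1)$. By Step 1, $\E\log g_k(Y^T(1))\to J_k$. Therefore
\begin{equation}\label{eq:test}
\E\int_0^1\Bigl(b^k(s,Y^T)\,u^T-\tfrac12b^k(s,Y^T)^2\Bigr)ds\longrightarrow J_k .
\end{equation}
Each far auction contributes $O(T^{-1/2})$ to this integral, and the integrand is at most $(u^T)^2/2$. Letting $k\to\infty$, we obtain for every $\delta$ that
\begin{equation}\label{eq:lower}
\liminf_T\ \E\sum_{\rm near}\frac{\mu_t^2}{2\sigma^2}\ge\Ent .
\end{equation}
The left side is finite by \eqref{eq:few}. This proves (i).

\medskip\noindent\textit{Step 3: identifying the premia.}
Combining \eqref{eq:lower} with \eqref{eq:budget} gives $\limsup\E\sum_{\rm far}e_t^2\le4r^2\eta\Ent$ for all small $\delta$. The set of far auctions grows as $\delta$ decreases, and $\eta$ is arbitrary. So this limit is zero for every $\delta$ and every generator. By \eqref{eq:growth}, far auctions contribute $o(1)$ to $L_T$, to $\sum_t\E|d_t|^2$ and to $\sum_t\E|\mu_t|^2$. Returning to vectors, \eqref{eq:local} yields
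\begin{equation}\label{eq:quad}
\sum_t\E|d_t+H^{-1}\mu_t|^2\to0,\qquad L_T=\frac12\sum_t\E\,\mu_t^\top H^{-1}\mu_t+o(1).
\end{equation}
For each generator, \eqref{eq:budget} and \eqref{eq:lower} now give $\frac12\E\int_0^1(u^T)^2\to\Ent$. Subtracting \eqref{eq:test} gives
\begin{equation}\label{eq:close}
\frac12\,\E\int_0^1\bigl(u^T-b^k(s,Y^T)\bigr)^2ds\longrightarrow\Ent-J_k,
\end{equation}
and the right side tends to zero as $k\to\infty$.

\medskip\noindent\textit{Step 4: passing to the limit.}
By \eqref{eq:few}, Doob's inequality and Donsker's theorem, the vector $B^T$ converges in law to $B$. The $L^2$ bound on $u^T$ makes $(B^T,Y^T)$ tight in the uniform topology. Let $(B,Y)$ be a subsequential limit. Second moments are bounded, so $B$ is a martingale, and hence a Brownian motion, in the filtration of $(B,Y)$.

Fix a coordinate. The functional $\int_0^1((Y-B)'-b^k(s,Y))^2ds$, set to $\infty$ unless $Y-B$ is absolutely continuous, is lower semicontinuous. By \eqref{eq:close}, $Y-B$ has a derivative $u\in L^2(\PP\otimes ds)$, and $b^k(s,Y)\to u$ in that space.

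For $0<s<1$, the heat kernel of variance $1-s$ centered at $y$, and each of its derivatives, is bounded by a multiple of the standard normal density, locally uniformly in $(s,y)$. So $b$ is smooth on $(0,1)\times\mathbb R$, and $b^k\to b$ pointwise there. Hence $u=b(s,Y)$, and $Y$ solves \eqref{eq:sde}.

By Girsanov's theorem, solutions of $dY=b(s,Y)\,ds+dB$ with $Y(0)=0$ and $\int_0^1b(s,Y)^2ds<\infty$ almost surely are unique in law \cite[Proposition 5.3.10]{KS}. Given two such solutions driven by the same $B$, their maximum and minimum are also such solutions. These are ordered and have the same law, so they coincide. By the Yamada-Watanabe theorem, in the form that permits constraints on the law \cite{Kurtz}, each $Y_i$ is a fixed adapted function of $B_i$. The joint law of $(B,Y)$ is thus unique, and the whole sequence converges.

For fixed $k$, the bounded processes $b_i^k(s,Y_i^T)$ converge jointly in law to $b_i^k(s,Y_i)$. Letting $k\to\infty$ and using \eqref{eq:close}, we find that the vector $u^T$ converges in law to $u$ in $L^2$, and that $\E\int u_i^Tu_j^T\to\E\int u_iu_j$. Since $\sqrt T\mu_{\lceil sT\rceil}=\Sigma u^T(s)$, the remaining claims follow from \eqref{eq:quad}. \qed

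\subsection{Proof of Proposition~\ref{prop:cvar}}\label{app:cvar}
Let $Z_t=\E[Z\mid\F_t]$. On $\{Z_{t-1}>0\}$, put $z_t=Z_t/Z_{t-1}$ and $U_t=x_tm_t+\log z_t$. We claim that for some $\varepsilon>0$ depending only on the market,
\[
\QQ(U_t\ge\varepsilon\mid\F_{t-1})>0\qquad\QQ\text{-almost surely}.
\]
Let $I_t=\E[z_t\log z_t\mid\F_{t-1}]$. By \eqref{eq:foc}, $\E_\QQ[U_t\mid\F_{t-1}]=x_t\nu_t+I_t\ge I_t$. This proves the claim where $I_t\ge\varepsilon$.

Where $I_t<\varepsilon$, Pinsker's inequality gives $\E[|z_t-1|\mid\F_{t-1}]\le\sqrt{2\varepsilon}$. Then $|d_t|=O(\sqrt\varepsilon)$ by \eqref{eq:growth} and \eqref{eq:foc}. Since $m_t^\star$ has mean zero and positive variance, we can fix $\theta>0$ with $\PP(x^\star m_t^\star>3\theta)>0$. By \eqref{eq:local}, for small enough $\varepsilon\le\theta$, the event $\{x_tm_t>2\theta,\ z_t>e^{-\theta}\}$ has positive conditional probability under $\PP$, and hence under $\QQ$. On this event $U_t>\varepsilon$. This proves the claim.

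Applying the claim successively gives $\QQ(\Pi+\log Z\ge\varepsilon T)>0$. Put $y_T=\varepsilon T-\log\sup\varphi-1$. Since $Z\le\sup\varphi$, we have $\QQ(\Pi\le y_T)<1$. As $\Psi(\beta)=1$, Lemma~\ref{lem:spec} gives $\PP(\Pi>y_T)\ge1-\beta$. Consequently,
\[
(1-\beta)y_T\le\E|\Pi|\le G\sum_t\E|\mu_t|+Gr\sqrt T\le GM\sqrt{2TL_T/a}+Gr\sqrt T .
\]
The result follows. \qed

\subsection{Proof of Theorem~\ref{thm:complete}}\label{app:complete}
Condition \eqref{eq:foc} holds for all generators with the common density $Z$. The proof of Theorem~\ref{thm:bound} therefore shows that $L_T$ is bounded. Let $\zeta=\inf\varphi>0$ and $Z_t=\E[Z\mid\F_t]$, so that $\zeta\le Z_t\le\sup\varphi$. Let $S^T$ interpolate the partial sums of $\xi_t/\sqrt T$. Then $S^T$ converges in law to $S$.

By Corollary~\ref{cor:path}, the standardized total cost $\sum_t(K(x_t,\omega_t)-C(x^\star))/(\sigma_0\sqrt T)$ differs from $S^T(1)$ by $o(1)$ in $L^1$. Apply Lemma~\ref{lem:spec} to its negative, on a fine grid of points $y$ at which $\varphi\circ\Phi$ is continuous. This shows that
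\[
Z-f(S^T(1))\to0\ \text{ in }L^2,\qquad f(y)=\varphi(\Phi(-y)).
\]
Choose smooth bounded $f_k$, with bounded derivatives, such that $\varepsilon_k=\int(f-f_k)^2d\Phi\to0$. Let $h_k(s,y)=\E f_k(y+\sqrt{1-s}\,N)$, and let $p_t$ be $\partial_yh_k(s,S^T(s))$ at $s=(t-1)/T$. By Taylor's formula and the heat equation,
\[
h_k\bigl(t/T,S^T(t/T)\bigr)=h_k(0,0)+\sum_{j\le t}p_j\xi_j/\sqrt T+o(1)
\]
in $L^2$, uniformly in $t$. Comparing this martingale with $Z_t$, and using the orthogonality of increments, gives
\begin{gather*}
\limsup_T\sum_t\E\bigl(Z_t-Z_{t-1}-p_t\xi_t/\sqrt T\bigr)^2\le\varepsilon_k,\\
\limsup_T\max_t\E\bigl(Z_t-h_k(t/T,S^T(t/T))\bigr)^2\le\varepsilon_k .
\end{gather*}
The second bound holds for all $k$, so $Z_{\lceil sT\rceil-1}-h(s,S^T(s))\to0$ in $L^2(\PP\otimes ds)$.

We have $Z_{t-1}(\nu_t-\mu_t)=\E[m_t(Z_t-Z_{t-1})\mid\F_{t-1}]$. The first bound and \eqref{eq:few} therefore give
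\begin{equation}\label{eq:comp}
\limsup_T\sum_t\E\Bigl|\nu_t-\mu_t-\frac{v\,p_t}{Z_{t-1}\sqrt T}\Bigr|^2\le\frac{|r|^2\varepsilon_k}{\zeta^2}.
\end{equation}
Restrict this sum to far auctions, whose expected number is bounded, and let $k\to\infty$. We obtain $\E\sum_{\rm far}|\nu_t-\mu_t|^2\to0$. By \eqref{eq:growth} and \eqref{eq:foc}, far auctions are again negligible, and \eqref{eq:quad} holds. Since $\nu_t=0$ in near auctions, we also have $\sum_t\E|\nu_t|^2\to0$. So $\nu_t$ can be deleted from \eqref{eq:comp}.

For fixed $k$, the bounded process $p_{\lceil sT\rceil}/Z_{\lceil sT\rceil-1}$ converges in law in $L^2$ to $(\partial_yh_k/h)(s,S)$. By It\^o's isometry, $\E\int_0^1(\partial_yh-\partial_yh_k)^2(s,S)\,ds\le\varepsilon_k$. Hence $\sqrt T\mu_{\lceil sT\rceil}$ converges in law to $-v\,\partial_y\log h(s,S)$, with convergence of second moments. Finally, $h(0,0)=1$, and It\^o's formula gives
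\[
\frac12\,\E\int_0^1(\partial_y\log h)^2(s,S)\,ds=-\E\log f(S(1))=\Ent .
\]
Both claims now follow from \eqref{eq:quad}. \qed

\subsection{Proof of Theorem~\ref{thm:credit}}\label{app:credit}
Part (i) follows from \eqref{eq:growth} and Lemma~\ref{lem:bet}, because $\sum_tx_tm_t\le rGT$.

For (ii), it suffices to consider a subsequence on which $L_T=O(\log T)$. On it, $\sum_t\E|d_t|^2$ and the expected number of far auctions are $O(\log T)$. We show that for each generator, each $\eta\in(0,1)$ and all small $\delta$,
\begin{equation}\label{eq:log}
\liminf_T\frac1{\log T}\,\E\sum_{\rm near}\frac{\mu_t^2}{2\sigma^2}\ge\frac{1-\eta}2 .
\end{equation}
Let $w_t=W+\sum_{j\le t}x_jm_j\ge0$, and fix $\varepsilon\in(0,\frac12)$. Let $\tau$ be the first $t$ with $w_t\ge T^{1/2-\varepsilon}$, or $T$ if there is none.

Among the disjoint blocks of $J=\lfloor T^{1-\varepsilon}\rfloor$ consecutive auctions, one has $\sum\E|d_t|^2=o(1)$. By \eqref{eq:local}, the increment of $w$ over this block differs from $x^\star\sum m_t^\star$ by $o(\sqrt J)$ in $L^1$. Divided by $\sqrt J$, it therefore converges to a nondegenerate normal law. Since $T^{1/2-\varepsilon}=o(\sqrt J)$, the probability that $w$ stays in $[0,T^{1/2-\varepsilon})$ tends to zero. Thus, for any fixed $\bar w\ge1$,
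\[
\E\log(w_\tau+\bar w)\ge\bigl(\tfrac12-\varepsilon-o(1)\bigr)\log T .
\]
The increment of $\log(w+\bar w)$ in auction $t$ is $\log(1+\theta_tm_t)$, where $\theta_t=x_t/(w_{t-1}+\bar w)\le G/\bar w$. In a far auction, this is at most $rG/\bar w$. In a near auction, for small $\delta$ and large $\bar w$, its conditional mean is at most
\[
\theta_t\mu_t-\tfrac12(1-\eta)\sigma^2\theta_t^2\le\frac{\mu_t^2}{2(1-\eta)\sigma^2}.
\]
Sum up to $\tau$ and divide by $\log T$. Letting $T\to\infty$, then $\bar w\to\infty$, then $\varepsilon\to0$ proves \eqref{eq:log}. Part (ii) follows from \eqref{eq:local} and \eqref{eq:log}, because $\mu^\top H^{-1}\mu\ge\mu_i^2/H_{ii}$ for each $i$, and $\mu^\top H^{-1}\mu=\sum_i\mu_i^2/H_{ii}$ for diagonal $H$.

For (iii), part (i) gives $L_T=O(\log T)$. A spectral risk set contains the constant $1$, so
\[
\E[Z\Pi]=\R(\Pi)\le\E\Pi\le G\sum_t\E|\mu_t|=O\bigl(\sqrt{T\log T}\bigr).
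\]
Hence $\mathcal B\le(\frac12+o(1))\log T$ in Lemma~\ref{lem:bet}. Combining \eqref{eq:budget} with \eqref{eq:log} gives, for each generator and small $\delta$,
\[
\limsup_T\frac1{\log T}\E\sum_{\rm near}\frac{\mu_t^2}{2\sigma^2}\le\frac1{2(1-\eta)},\qquad
\limsup_T\frac1{\log T}\E\sum_{\rm far}\frac{e_t^2}{4r^2}\le\eta .
\]
Bound $\Delta_t$ by \eqref{eq:local} in near auctions and by \eqref{eq:growth} in far ones, and let $\eta\to0$. This gives $\limsup L_T/\log T\le\sum_i\sigma_i^2/(2H_{ii})$. Part (ii) gives the matching lower bound. \qed

\subsection{Existence in Example~\ref{ex:news}}\label{app:ex}
Let $Q$ be the law on $\{-r_v,r_u\}^T$ with independent coordinates of mean zero. Let $\mathcal P$ be the set of laws $P$ such that $Q(A)\le\Psi(P(A))$ for all $A$. This set is convex and compact, and it contains $Q$. Each $P\in\mathcal P$ has full support. It is therefore the law of the margins under a unique policy that depends only on past margins, and this policy is continuous in $P$. Let $\Pi_P$ be its profit, as a function of the margins. By Kakutani's theorem, some $P$ maximizes $\E_{P'}\Pi_P$ over $P'\in\mathcal P$.

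Order the margin sequences by increasing $\Pi_P$, and give each proper initial segment $A$ the mass $\Psi^{-1}(Q(A))$. The resulting law $P'$ lies in $\mathcal P$, since $dQ/dP'$ consists of averages of $\varphi$ over consecutive intervals. It makes $\Pi_P$ stochastically largest within $\mathcal P$. So $\Pi_P$ has the same law under $P$ as under $P'$, and $Q(\Pi_P\le y)=\Psi(P(\Pi_P\le y))$ for all $y$. Hence $\R(\Pi_P)=\E_Q\Pi_P=0$.

The density $dQ/dP$, evaluated at the realized margins, lies in the risk set. Under it, each $m_t$ has conditional mean zero given $\F_{t-1}$. At these prices, every policy therefore has value at most zero, and the policy of $P$ is optimal. \qed

\end{document}
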